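# When Lagrangian Relaxation Loses 4/3: Partial Cover with Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial cover problem, one buys a cheapest set of columns of a 0/1 matrix that covers rows of total profit at least $k$. For totally unimodular matrices, the Lagrangian method used for $k$-multicut has ratio $\frac43+\epsilon$. We determine when this loss is necessary for each minor-closed class of regular matroids. If the class omits some graphic matroid, then partial cover has a PTAS, and its LP relaxation has integrality gap 1 once costly columns are pruned. Otherwise this gap is exactly $\frac43$, and under the Small Set Expansion Hypothesis every smaller constant ratio is NP-hard.

The PTAS extends to classes of balanced matrices in which the graphs that occur as submatrices have bounded average degree and include no weighted expanders. Given bounded average degree and closure under submatrices and unit rows, the absence of expanders is also necessary for a pruned gap of 1.

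## 1 Introduction

Many covering problems become harder when a few constraints may be dropped as outliers. The standard remedy is Lagrangian relaxation. It yields two integral solutions, one that covers too little and one that costs too much, and these must then be combined.

An example is the $(\frac83+\epsilon)$-approximation for $k$-multicut on trees, due to Golovin, Nagarajan and Singh [11] and to Levin and Segev [13]. It loses a factor of 2 in passing to a *non-crossing* instance, whose matrix is totally unimodular (TU). It loses another $\frac43$ in combining the two solutions. Golovin *et al.* asked whether pruned non-crossing instances really have an integrality gap bounded away from 1. Mestre [16] showed that they do not, using the fact that their matrices are totally balanced. The $\frac43$ analysis, however, applies to every TU matrix. In this paper we ask which of these matrices force the loss.

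An instance of *partial cover* has a 0/1 matrix $A$, column costs $c_j\ge0$, row profits $p_i\ge0$, and a target $k$. A column covers the rows in which it has a one. The task is to find a cheapest set $S$ of columns such that the profit $p(S)$ of the covered rows is at least $k$. We write $OPT$ for the optimum, $OPT_{LP}$ for the value of the natural relaxation (Section 2), and $C_{max}$ for the largest column cost.

The *pruned gap* of a class of matrices is the infimum of all $\alpha\ge1$ for which there is a constant $K$ such that
$$OPT\le\alpha\cdot OPT_{LP}+K\cdot C_{max}$$
on all feasible instances from the class. In an algorithm, the additive term is removed by guessing the costliest columns of an optimal solution.

### 1.1 Our Results and Techniques.

For a TU matrix $A$, let $M(A)$ be the linear matroid formed by the rows of $A$ together with the unit row vectors. This matroid is regular, and submatrices of $A$ give minors of $M(A)$. Our first result is a dichotomy with no intermediate case.

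**THEOREM 1.1.** *Let $\mathcal M$ be a minor-closed class of regular matroids. Consider partial cover on the 0/1 TU matrices $A$ with $M(A)\in\mathcal M$.*

1. *If $\mathcal M$ omits some graphic matroid, then the pruned gap is 1 and there is a PTAS.*
2. *Otherwise the pruned gap is $\frac43$. There is a $(\frac43+\epsilon)$-approximation, and under the Small Set Expansion Hypothesis a $(\frac43-\epsilon)$-approximation is NP-hard, for every fixed $\epsilon>0$.*

The theorem separates the two main building blocks of TU matrices [19]. Partially covering the arcs of an oriented tree by directed paths has a PTAS. The transposed problem is directed $k$-multicut in an oriented tree. It falls under case 2, even on stars, although separating *all* pairs takes polynomial time. It has a PTAS whenever the tree together with the demand edges excludes a fixed minor.

Theorem 1.1 comes from a more general statement. A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. Every 0/1 TU matrix is balanced, since such a submatrix would contain one of determinant $\pm2$.

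A simple graph $G$ *occurs* in $A$ if its vertices are columns of $A$ and, for each edge $uv$, some row has its ones within $V(G)$ exactly at $u$ and $v$. The graphs occurring in a balanced matrix are bipartite and closed under subgraphs.

For nonnegative edge weights, not all zero, let $d(v)$ be the weighted degree of $v$. A family of graphs *contains expanders* if there is $\phi>0$ such that, for every $\delta>0$, some member has edge weights with these two properties:

- $d(v)\le\delta\, d(V)$ for every vertex $v$.
- Every cut $(T,V\setminus T)$ has weight at least $\phi\min\{d(T),d(V\setminus T)\}$.

We call a class of balanced matrices *tame* if the graphs occurring in it have bounded average degree and do not contain expanders.

**THEOREM 1.2.** *Every tame class has pruned gap 1 and admits a PTAS for partial cover. Conversely, let a class of balanced matrices be closed under taking submatrices and appending unit rows. If its graphs contain expanders, then its pruned gap exceeds 1.*

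Thus, for such closed classes with bounded average degree, the pruned gap is 1 exactly when there are no expanders. Only submatrices with two ones per row matter, although rows of $A$ may be arbitrarily long.

The result also combines with the splitting step of [11].

**THEOREM 1.3.** *Fix $\rho$, $\epsilon>0$ and a tame class. Suppose the support of each row is given as a union of at most $\rho$ sets, and every choice of one set per row yields a matrix in the class. Then partial cover has a polynomial time $(\rho+\epsilon)$-approximation.*

We take the two Lagrangian solutions to be adjacent vertices of the covering polytope. The rows meeting their symmetric difference in exactly one column of each solution then form a connected graph. We buy a small separator of this graph and choose between the two solutions independently on each side.

The difficulty is that the graph ignores all longer rows, which might become uncovered. Our key lemma shows that this cannot happen if the sides are suitably connected: an uncovered row would close an odd cycle. The proof does not use the decomposition theorem for TU matrices.

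### 1.2 Related Work.

Könemann, Parekh and Segev [12] extended the $\frac43$ analysis to general partial cover. Their result includes the upper bound in Theorem 1.1(2). Mestre [16] proved that the loss is unavoidable for algorithms that use the Lagrangian solver as a black box. He also removed it for totally balanced matrices, obtaining ratio $2+\epsilon$ for $k$-multicut on trees. Totally balanced matrices are exactly those in which only forests occur. Theorems 1.2 and 1.3 extend his pruned gap and approximation ratios from that case to all tame classes.

Partial vertex cover in bipartite graphs is NP-hard [3]. Our hardness result is a short deduction from a theorem of Manurangsi [15]. Doron-Arad and Shachnai [9] proved an analogous tight bound, under the same hypothesis, for budgeted independent set in bipartite graphs.

Patching adjacent Lagrangian solutions was used for budgeted matching by Berger *et al.* [2]. Our connectivity argument parallels Chvátal's adjacency criterion for stable sets [7]. Separators in exchange graphs underlie geometric local search [4, 17]. There, every element covered by both solutions must be represented by an edge, whereas our graph may represent very few of them.

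## 2 Partial Cover using Lagrangian Relaxation

We buy all columns of cost zero at the start, so costs are positive. The relaxation is

$$
(BLP)\qquad
\begin{array}{ll}
\text{minimize} & c\cdot x\\
\text{subject to} & Ax\ge y\\
& p\cdot y\ge k\\
& 0\le x\le1,\quad 0\le y\le 1.
\end{array}
$$

Let $\Pi$ be the polytope obtained by dropping the target constraint. For a balanced matrix $B$, the polytope $\{v: Bv\ge\mathbf 1,\ 0\le v\le 1\}$ is integral [1, 10]. Applying this to $B=[A\ I]$ and $v=(x,\mathbf 1-y)$ shows that $\Pi$ is integral when $A$ is balanced.

Given column sets $S_1$ and $S_2$, call the columns of $S_1\setminus S_2$ *red* and those of $S_2\setminus S_1$ *blue*. Let $F\subseteq S_1\triangle S_2$. A row is *mixed in $F$* if it has both a red and a blue column in $F$. The graph $H(F)$ has vertex set $F$. Its edges are given by the rows that have exactly two columns in $F$, one of each color. This graph occurs in $A$, and $H(P)$ contains the induced subgraph $H(F)[P]$ for every $P\subseteq F$.

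**LEMMA 2.1.** *For balanced $A$, one can find in polynomial time either a feasible solution of cost at most $OPT_{LP}$, or sets $S_1,S_2$ and $0<\mu<1$ such that:*

1. *$(1-\mu)c(S_1)+\mu c(S_2)=OPT_{LP}$ and $(1-\mu)p(S_1)+\mu p(S_2)\ge k$.*
2. *$S_2$ is feasible and $c(S_1)\le OPT_{LP}$.*
3. *$H(S_1\triangle S_2)$ is connected.*

*Proof.* Compute an optimal vertex $q$ of $BLP$. Only one constraint was added to $\Pi$, so $q$ lies on a face of $\Pi$ of dimension at most one. If $q$ is a vertex of $\Pi$, it is integral and we are done. Otherwise
$$q=(1-\mu)(x^1,y^1)+\mu(x^2,y^2)$$
for the two ends of an edge, with $0<\mu<1$. Let $S_t$ be the support of $x^t$. Property 1 holds because $p(S_t)\ge p\cdot y^t$.

One of the two sets is feasible, and we name it $S_2$. If $c(S_2)\le OPT_{LP}$, we return it. Otherwise property 2 holds, and $F=S_1\triangle S_2$ is nonempty.

Let $C$ be a component of $H(F)$. Let $z$ equal $x^2-x^1$ on $C$ and zero elsewhere. Consider the direction that changes $x$ by $z$, changes $y_i$ by $(Az)_i$ for each row tight at $q$, and fixes the other $y_i$.

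A row tight at $q$ is tight at both ends of the edge. It therefore has at most one column in $S_1$ and at most one in $S_2$. If it has two columns in $F$, it is an edge of $H(F)$, and $(Az)_i=0$. If it has exactly one, then $y_i\in\{\mu,1-\mu\}$ at $q$.

So this direction changes only fractional coordinates and preserves every tight constraint. Distinct components give linearly independent directions. The face has dimension one, which proves property 3. ∎

We next replace the profit by a linear function. Call a row *hard* if both $S_1$ and $S_2$ cover it. Assign each row covered by exactly one of the two sets to one column of that set that covers it. Let $\pi_j$ be the profit assigned to column $j$, and put
$$\pi(x)=\sum_{i\text{ hard}}p_i+\sum_j\pi_jx_j .$$
The vector $\bar x=(1-\mu)x^1+\mu x^2$ has $\pi(\bar x)\ge k$. The following is immediate.

**FACT 2.1.** *If $x\in[0,1]^n$ has $\pi(x)\ge k$, then every set that contains the support of $x$ and covers all hard rows is feasible.*

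The next claim and theorem are the known $\frac43$ argument [11, 12, 13].

**CLAIM 1.** *One can find a feasible solution $Q$ with $c(Q)\le c(S_1)+\mu c(S_2)+C_{max}$.*

*Proof.* Raise $\bar x$ to 1 on $S_1$. The resulting vector costs at most $c(S_1)+\mu c(S_2)$. Minimize the cost over the blue coordinates subject to $\pi(x)\ge k$. A basic optimum has at most one fractional coordinate. Let $Q$ be its support. Since $Q\supseteq S_1$, Fact 2.1 applies. ∎

**THEOREM 2.1.** *For balanced $A$, one can find a feasible solution of cost at most $\frac43OPT_{LP}+C_{max}$ in polynomial time.*

*Proof.* We have
$$(1-\mu)\big(c(S_1)+\mu c(S_2)\big)+\mu^2c(S_2)=OPT_{LP},$$
and $1-\mu+\mu^2\ge\frac34$. Return the cheaper of $Q$ and $S_2$. ∎

## 3 Partial Cover in Tame Classes

In this section we remove the factor $\frac43$.

**THEOREM 3.1.** *For every tame class and every $0<\epsilon<1$, there are a constant $K$ and a polynomial time algorithm that finds a feasible solution of cost at most $(1+\epsilon)OPT_{LP}+K\cdot C_{max}$.*

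### 3.1 Splitting the Two Solutions.

Fix $F\subseteq S_1\triangle S_2$ and write $H=H(F)$. A *split* of $F$ consists of a set $X\subseteq F$ and disjoint *parts* $P_1,\dots,P_m\subseteq F$ whose union contains $F\setminus X$. The parts may meet $X$. We require:

- **(a)** Each $H[P_i]$ is connected.
- **(b)** Every edge of $H$ between different parts has an end in $X$.
- **(c)** If $U$ is the union of some but not all of the parts, then $U$ lies in one component of $H[U\cup X]$.

These conditions mention only the graph, but they control every row.

**LEMMA 3.1.** *Let $A$ be balanced and consider a split of $F$. Every row that is mixed in $F$ and has no column in $X$ is mixed in a single part.*

*Proof.* Suppose that row $r$ is a counterexample. Within any one part, its columns all have the same color. The parts in which it has red columns and those in which it has blue columns form two disjoint nonempty families.

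If $r$ had only two columns in $F$, it would give an edge violating (b). So it has two columns of the same color, say red. Let $U$ be the union of the parts in which $r$ has red columns. Every column of $r$ in $U\cup X$ is red.

By (c), some path in $H[U\cup X]$ joins two distinct columns of $r$. Take a shortest such path. No interior vertex is a column of $r$. Colors alternate along the path and both ends are red, so it has $2t$ edges and $2t+1$ vertices for some $t\ge1$.

Take the columns on this path, one row for each of its edges, and the row $r$. They form a submatrix of order $2t+1$ with exactly two ones in each row and column. This contradicts balancedness. ∎

To find a split, we use two lemmas about graphs. Their proofs are in the appendix.

**LEMMA 3.2.** *For every tame class and $0<\eta<1$, there is $0<\delta\le\eta$ with the following property. Let $G$ occur in the class and have positive vertex costs of total $w$, each at most $\delta w$. One can find in polynomial time a vertex set $Y$ such that $Y$ and each component of $G-Y$ cost at most $\eta w$.*

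**LEMMA 3.3.** *In a connected graph with vertex costs of total $w>0$, one can find in polynomial time one of the following:*

1. *a partition into two connected sets, each of cost at least $w/3$;*
2. *a vertex whose removal leaves only components of cost less than $w/3$.*

**LEMMA 3.4.** *Let $A$ belong to a tame class, with $\eta,\delta$ as in Lemma 3.2. If $H(F)$ is connected and $c(F)\ge C_{max}/\delta$, one can find in polynomial time a split of $F$ with $c(X)\le\eta\, c(F)$ and $c(P_i)\le\frac23c(F)$ for all $i$.*

*Proof.* Apply Lemma 3.2 to $H$. Contract each component of $H-Y$ to one vertex carrying its total cost, and apply Lemma 3.3 to the result.

In the first case, we get a partition of $F$ into two connected parts. Put $X=Y$. Every edge between the parts meets $Y$, which gives (b). With two parts, (c) follows from (a).

In the second case, the vertex found is either a vertex of $Y$ or a contracted component. It represents a connected set $X$ of cost at most $\eta\,c(F)$. Take the components of $H-X$ as the parts. Conditions (a) and (b) are immediate. Condition (c) holds because $X$ is connected and adjacent to every part. ∎

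### 3.2 From Splits to an Integral Solution.

Figure 1 gives the rounding procedure. It maintains a fractional vector $x$, a set $Z$ of purchased columns, and an active set $F$.

---

**Input:** $S_1,S_2,\mu$ from Lemma 2.1, and $\eta,\delta$ from Lemma 3.2.

1. Set $x\leftarrow\bar x$, $Z\leftarrow\emptyset$ and $F\leftarrow S_1\triangle S_2$.
2. While $c(F)\ge C_{max}/\delta$:

   (a) Find a split $X,P_1,\dots,P_m$ by Lemma 3.4, and add $X$ to $Z$.

   (b) For $a\in[0,1]^m$, obtain $x(a)$ from $x$ by giving value $a_i$ to the blue columns of $P_i$ and $1-a_i$ to its red columns.

   (c) Find a basic solution $a$ minimizing $c\cdot x(a)$ subject to $\pi(x(a))\ge k$. Set $x\leftarrow x(a)$.

   (d) If some $a_i$ is fractional, set $F\leftarrow P_i$. Otherwise set $F\leftarrow\emptyset$.
3. Return $Z\cup F\cup\{j:x_j=1\}$.

**Figure 1:** Algorithm **Split-and-Round**

---

**CLAIM 2.** *The algorithm returns a feasible solution of cost at most*
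$$OPT_{LP}+3\eta\, c(S_1\triangle S_2)+C_{max}/\delta .$$

*Proof.* We maintain four invariants.

1. $c\cdot x\le OPT_{LP}$ and $\pi(x)\ge k$.
2. The vector $x$ is integral outside $F\cup Z$. For some $\nu$, it equals $\nu$ on the blue columns of $F$ and $1-\nu$ on the red ones.
3. $H(F)$ is connected, or $F$ is empty.
4. Each hard row is covered by $Z$, or is covered by a column $j\notin F$ with $x_j=1$, or is mixed in $F$.

They hold initially by Lemma 2.1. In step 2(c), the choice $a=(\nu,\dots,\nu)$ reproduces $x$, so invariant 1 is preserved. That program has one constraint besides the bounds, so at most one $a_i$ is fractional. Columns of $F$ outside the parts belong to $X\subseteq Z$. This gives invariant 2, and condition (a) gives invariant 3.

For invariant 4, coordinates outside $F$ never change. A row that is mixed in $F$ and not covered by $X$ is mixed in some $P_i$, by Lemma 3.1. If $a_i$ is fractional, the row is mixed in the new active set. If $a_i$ is integral, all red or all blue columns of $P_i$ have value 1, and one of them covers the row.

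The returned set therefore contains the support of $x$ and covers all hard rows. It is feasible by Fact 2.1, and costs at most $c\cdot x+c(Z)+c(F)$. Each iteration multiplies $c(F)$ by at most $\frac23$, so
$$c(Z)\le\eta\,c(S_1\triangle S_2)\sum_{t\ge0}(2/3)^t=3\eta\,c(S_1\triangle S_2).$$
At termination $c(F)<C_{max}/\delta$. ∎

The active set shrinks in every iteration, so the running time is polynomial.

**Proof of Theorem 3.1:** Apply Lemma 2.1, and assume that it returns $S_1,S_2,\mu$. If $\mu\le\epsilon$, Claim 1 gives
$$c(Q)\le OPT_{LP}+\mu c(S_1)+C_{max}\le(1+\epsilon)OPT_{LP}+C_{max}.$$
If $\mu>\epsilon$, then $c(S_2)\le OPT_{LP}/\epsilon$, and so $c(S_1\triangle S_2)\le2\,OPT_{LP}/\epsilon$. Claim 2 with $\eta=\epsilon^2/6$ proves the theorem with $K=1/\delta$. ∎

**Proof of Theorem 1.3:** Assume $\epsilon<1$. Adding all submatrices to a tame class keeps it tame. Let $K$ be given by Theorem 3.1 for accuracy $\epsilon/(2\rho)$, and put $t=\lceil2K/\epsilon\rceil$. Optimal solutions with at most $t$ columns are found by enumeration.

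Otherwise guess the set $M$ of the $t$ costliest columns of an optimal solution. Delete $M$, the rows it covers, and all columns costlier than the cheapest member of $M$. Lower the target by $p(M)$. The remaining instance has $C_{max}\le OPT/t$, and its LP optimum $(x,y)$ costs at most $OPT-c(M)$.

For each row $i$, keep the one of its at most $\rho$ sets with the largest $x$-value. This value is at least $y_i/\rho$. Hence $(\min\{1,\rho x\},y)$ is feasible for the new instance, whose matrix is in the tame class. A solution of the new instance is also a solution of the remaining instance. By Theorem 3.1, the total cost is at most
$$c(M)+\Big(1+\frac{\epsilon}{2\rho}\Big)\rho\,\big(OPT-c(M)\big)+\frac{K}{t}OPT\le(\rho+\epsilon)OPT. \qquad ∎$$

Theorem 3.1 and the case $\rho=1$ prove the first part of Theorem 1.2. The same guessing step turns Theorem 2.1 into a $(\frac43+\epsilon)$-approximation.

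## 4 Lower Bounds

Both lower bounds use bipartite graphs. The target forces every edge to be covered, and also forces the purchase of half of the more expensive side.

**Proof of Theorem 1.2, second part:** Take a graph from the definition of expanders, where we may assume $\phi\le1$. Let its sides be $L$ and $R$. Scale the weights so that $d(L)=d(R)=1$.

Give $u\in L$ cost $d(u)$, and give $v\in R$ cost $(1+\phi)d(v)$. Use one row of profit 2 for each edge, and a unit row of profit $d(v)$ for each $v\in R$. This matrix belongs to the class. Set $k=2|E|+\frac12$. The vector $x=\frac12\mathbf 1$ shows that $OPT_{LP}\le1+\phi/2$. Also $C_{max}\le4\delta$.

A feasible solution $S$ must be a vertex cover with $s=d(S\cap R)\ge\frac12$. Let $e$ be the weight of the edges with both ends in $S$, so that $d(S)=1+e$. These are exactly the edges leaving
$$T=(L\setminus S)\cup(R\cap S).$$
Both $d(T)$ and $d(V\setminus T)$ are at least $1-s$. Therefore $e\ge\phi(1-s)$, and
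$$c(S)=1+e+\phi s\ge1+\phi.$$
Letting $\delta\to0$, the pruned gap is at least $(1+\phi)/(1+\phi/2)>1$. ∎

For the computational bound we use the following theorem, stated for the bipartite complement of the graph in [15].

**LEMMA 4.1.** *([15]) Assume the Small Set Expansion Hypothesis [18]. For every $\eta>0$, given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish these cases:*

1. *Some independent set has at least $(\frac12-\eta)N$ vertices on each side.*
2. *No independent set has at least $\eta N$ vertices on each side.*

**THEOREM 4.1.** *Directed $k$-multicut in oriented stars, with repeated pairs allowed, has pruned gap at least $\frac43$. Under the Small Set Expansion Hypothesis, it is NP-hard to approximate within $\frac43-\epsilon$ for every fixed $\epsilon>0$.*

*Proof.* Let $(L,R,E)$ be a bipartite graph with $|L|=|R|=N$. Form a star with center $o$. It has an arc $(u,o)$ of cost 1 for each $u\in L$, and an arc $(o,v)$ of cost 2 for each $v\in R$.

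Include $N+1$ copies of the pair $(u,v)$ for each edge $uv\in E$, and one pair $(o,v)$ for each $v\in R$. Set $k=(N+1)|E|+\lceil N/2\rceil$. The feasible solutions are exactly the vertex covers that contain at least half of $R$.

For the complete bipartite graph with $N$ even, a vertex cover contains all of $L$ or all of $R$. Hence $OPT\ge2N$. On the other hand, $x=\frac12\mathbf 1$ gives $OPT_{LP}\le\frac32N$, and $C_{max}=2$. This proves the bound on the gap.

In case 1 of Lemma 4.1, take an independent set with exactly $\lfloor(\frac12-\eta)N\rfloor$ vertices on each side. Its complement is feasible and costs at most $3(\frac12+\eta)N+3$.

In case 2, every vertex cover has more than $(1-\eta)N$ vertices on some side. A feasible solution then costs at least
$$\min\{(1-\eta)N+N,\ 2(1-\eta)N\}=2(1-\eta)N.$$
The ratio of the two bounds tends to $\frac43$ as $\eta\to0$ and $N\to\infty$. ∎

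## 5 Partial Cover with Totally Unimodular Matrices

It remains to connect tame classes with excluded minors.

**LEMMA 5.1.** *For each $h$, the graphs with no $K_h$ minor have bounded average degree and do not contain expanders.*

*Proof.* The degree bound is due to Mader [14]. DeVos *et al.* [8] proved that for all $h$ and $t\ge2$ there is $b$ with the following property. The vertices of any $K_h$-minor-free graph can be partitioned into $t$ sets so that deleting any one set leaves treewidth at most $b$.

Suppose all weighted degrees are at most $\delta\,d(V)$. Delete the set of least total degree. Then delete a bag of a tree decomposition so that each remaining component has total degree at most $d(V)/2$. The deleted set $Y$ satisfies
$$d(Y)\le\big(1/t+(b+1)\delta\big)\,d(V).$$
If $d(Y)\le d(V)/2$, some union $T$ of components has $d(V)/4\le d(T)\le d(V)/2$. The cut around $T$ has weight at most $d(Y)$. Taking $t$ large and then $\delta$ small makes $d(Y)/d(T)$ smaller than any given $\phi$. ∎

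**Proof of Theorem 1.1:** Suppose $\mathcal M$ omits a graphic matroid. That matroid is a minor of the cycle matroid of $K_h$ for some $h$, so $\mathcal M$ omits the latter as well.

Let $G$ occur in a matrix $A$ with $M(A)\in\mathcal M$. Deleting a row of $A$ deletes an element of $M(A)$, and deleting a column contracts the corresponding unit vector. Thus the vectors $e_u+e_v$, for $uv\in E(G)$, represent a minor of $M(A)$. Since $G$ is bipartite, negating the coordinates on one side shows that this minor is the cycle matroid of $G$. So $G$ has no $K_h$ minor. By Lemma 5.1 the class is tame, and Theorem 1.2 gives case 1.

Now suppose $\mathcal M$ contains every graphic matroid. For directed $k$-multicut in an oriented tree, $A$ is a network matrix up to transposition, and $M(A)$ is the cycle matroid of the tree together with the demand edges. The instances of Theorem 4.1 therefore belong to the class. Theorem 2.1 and the guessing step give the matching upper bounds. ∎

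This description of $M(A)$ also gives the PTAS for directed $k$-multicut when the tree and demand edges exclude a fixed minor. Transposing $A$ dualizes $M(A)$. So the matroids that arise in covering arcs by directed paths are cographic. They omit the cycle matroid of $K_5$, and that problem has a PTAS as well.

## 6 Conclusions and Open Problems

On a minor-closed class of TU matrices, partial cover has pruned gap either 1 or $\frac43$. In the second case the full loss is already present in bipartite vertex cover.

Three questions remain. First, Theorem 1.2 does not decide the pruned gap of balanced classes whose graphs have unbounded average degree but contain no expanders. Second, the hardness in Theorem 1.1 is conditional. An unconditional proof of Lemma 4.1 would remove the hypothesis with no other change. Third, our rounding handles one target. With several targets the LP optimum can lie on a face of higher dimension, and it would be useful to have an analogue of Lemma 3.1 for such faces.

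## A Proofs

### A.1 Proof of Lemma 3.2

Let $D\ge1$ bound the average degree of the graphs in the class. They are closed under subgraphs, so $G$ has an orientation with all out-degrees at most $D$. Give edge $uv$ weight $\min\{c_u,c_v\}$. Charging each edge to its tail, as in [5], shows that the total edge weight is at most $Dw$.

The *volume* of a vertex set is the sum of its weighted degrees in the current graph. The *conductance* of a cut is its weight divided by the smaller of the two volumes. Put $\tau=\eta^2/3$, and choose $\phi>0$ with
$$4D\sqrt\phi\,\big(1+\log_2(2D/\tau)\big)\le\eta/3 .$$

The class contains no expanders. Hence there is $\delta_0>0$ such that any of its weighted graphs, in which no degree exceeds $\delta_0$ times the total volume, has a cut of conductance less than $\phi$. By the algorithmic Cheeger inequality [6], a cut of conductance at most $2\sqrt\phi$ can then be found in polynomial time. Put
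$$\delta=\min\{\eta,\ \eta\delta_0\tau/(3D)\}.$$

While some component has volume more than $\tau w$, process it as follows. If it has a vertex whose degree exceeds $\delta_0$ times its volume, delete that vertex. Otherwise delete the edges of a cut of this component with conductance at most $2\sqrt\phi$.

Each vertex deletion removes edge weight more than $\delta_0\tau w$. So at most $D/(\delta_0\tau)$ vertices are deleted, and they cost at most $\eta w/3$ in total.

Charge each deleted cut to its side of smaller volume. A vertex on that side pays at most $2\sqrt\phi$ times its original degree. Whenever a vertex is charged, the volume of its component exceeded $\tau w$ and is now at least halved. The initial volume is at most $2Dw$, so a vertex is charged at most $1+\log_2(2D/\tau)$ times. By the choice of $\phi$, the deleted cuts have total weight at most $\eta w/3$.

At the end, fewer than $1/\eta$ components have cost more than $\eta w$. Delete all their edges. Each has volume at most $\tau w$, so this removes weight at most $\tau w/\eta=\eta w/3$. Every component now costs at most $\eta w$, since a single vertex costs at most $\delta w\le\eta w$.

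Let $Y$ consist of the deleted vertices and the cheaper end of each edge deleted in a cut or in the last step. Then $c(Y)\le\eta w$, and each component of $G-Y$ lies inside one of the final components. ∎

### A.2 Proof of Lemma 3.3

Maintain a partition $(P,Q)$ in which $Q$ is connected, $P$ is connected or empty, and $c(P)<w/3$. Start with $P=\emptyset$. Choose $v\in Q$ adjacent to $P$, or any $v$ if $P$ is empty.

Suppose some component $C$ of $G[Q]-v$ costs at least $w/3$. Its complement is connected through $v$. If the complement also costs at least $w/3$, we have outcome 1. Otherwise replace $(P,Q)$ by $(V\setminus C,C)$ and repeat. The set $P$ grows strictly each time.

Suppose instead that all components of $G[Q]-v$ cost less than $w/3$. Move those adjacent to $P$ into $P$, one at a time. Both sides stay connected. If $c(P)$ reaches $w/3$, then at that moment it is below $2w/3$, and we have outcome 1. If it never does, the components of $G-v$ are the final set $P$, when nonempty, and the components that were not moved. Each costs less than $w/3$, which is outcome 2. ∎
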